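# The Price of Stationary Ambiguity: Pooled Backtests, Rolling Option Books, and a Sharp $L^2$ Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary ambiguity, proposed by Mueller, Akkari, Wood and Gonon, asks that a policy be trained in a simulator whose uncertainty does not depend on the clock. Real markets need not be stationary, so it is unclear what this principle can guarantee. We consider convex control problems with exogenous noise, evaluated by a spectral risk of losses pooled over start dates. The parameter may move arbitrarily and adaptively within a compact set. We show that the best long-run guarantee equals the optimal risk in a least favourable stationary simulator.

We then study this value for Lipschitz European payoffs on one asset, with additive returns, continuous frictionless trading, and variance rate in a band $[a,b]\subset(0,\infty)$. Its risk-neutral version is the long-run superhedging cost per option of a rolling book. It lies strictly between the highest constant-volatility price and the uncertain-volatility price if and only if the payoff is neither convex nor concave. In every band, both ratios are unbounded over nonnegative payoffs. Behind this is a sharp regularity theorem: stationarity forces the return to have a density in $L^2$, and no larger exponent works for all bands.

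## 1 Introduction

A policy trained with a randomly drawn but fixed simulator parameter eventually learns that parameter and stops being robust to it. Mueller et al. (2026) propose to train instead in simulators with a stationary filter. Their recipe replaces the parameter by a stationary process that is independent of the driving noise. They support it with hedging experiments and leave the choice of that process open.

This raises three questions. Why should a stationary simulator be right for a market that is not stationary? Does robustness to stationary models differ from classical worst-case robustness? Is it enough to randomize independently of the noise?

We start from the way their policies are evaluated. The backtest opens a new hedging problem on every date and pools the losses. The pooled distribution of a long sequence of overlapping windows is almost shift-invariant, whatever generated the data. An adversary can arrange the worst volatility path for one option, but that same path must then serve options of every age.

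> **The stationary value.** The lowest pooled risk that can be guaranteed in all markets is the highest optimal risk among stationary simulators.

Our results are as follows. The last three concern the one-asset, frictionless, additive-return setting (C) of Section 2.

1. We prove the statement above for convex losses, spectral risk measures with bounded spectrum, and compact parameter sets. No retraining scheme with bounded actions improves on it (Section 3).
2. We introduce the *stationary price* of a Lipschitz payoff and identify it as the cost of superhedging a rolling book. It differs from both classical prices exactly when the payoff is neither convex nor concave. We compute it to first order in the width of the band (Section 4).
3. We show that returns of stationary simulators have $L^2$ densities, and that $2$ is the best exponent valid for all bands (Section 5).
4. We deduce that, in any band, the uncertain-volatility price can overstate the stationary value by an arbitrary factor. On other payoffs, all randomizations independent of the noise understate it by an arbitrary factor (Section 5).

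Related work is discussed in Section 6. All proofs are in the appendix.

## 2 Markets, simulators and backtests

### 2.1 Two settings

**(D) Discrete-time control.** Let $\mathcal X$ be a compact metric space, $\mathcal Y$ a Polish space, and $p(\cdot\mid x)$ a weakly continuous kernel. A *market* is a law of $(X_t,Y_t)_{t\in\mathbb Z}$ under which $Y_t$ has conditional law $p(\cdot\mid X_t)$ given $(X_{\le t},Y_{<t})$. The parameter $X_t$ may depend on time, on the past and on extra randomness in any way.

Actions $U_1,\dots,U_T$ lie in a closed convex subset of a Euclidean space, and $U_t$ is a function of $Y_{<t}$. The loss $L=\ell(Y_{1:T},U)$ is continuous, and convex in $U$. For each $r$, we assume that the fourth moment of $\sup_{|u|\le r}|\ell(Y_{1:T},u)|$ is bounded over all markets.

**(C) Continuous-time hedging.** Fix $0<a<b$. A *market* is a law of a continuous path $(S_t)_{t\in\mathbb R}$, with $S_0=0$, whose increments form a martingale with
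$$d\langle S\rangle_t=v_t\,dt,\qquad v_t\in[a,b].$$
The horizon is $T=1$, the payoff $\psi:\mathbb R\to\mathbb R$ is Lipschitz, and
$$L=\psi(S_1-S_0)-\int_0^1U_t\,dS_t .$$

In both settings, $\vartheta_s$ is the time shift and $\mathcal F_t$ is the history up to time $t$. In (C), both refer to increments. In (D), time integrals are read as sums.

We write $\mathcal M$ for the set of markets. The shift-invariant markets form the set $\mathcal S$ of *stationary simulators*. In (D), such a simulator becomes Markov once the past is included in the latent state. It then has stationary ambiguity by Proposition 2 of Mueller et al. (2026).

### 2.2 Risk

Let $\phi:[0,1]\to[0,\infty)$ be nondecreasing with integral one. A law $\mu$ with quantile function $q_\mu$ has spectral risk
$$\mathcal R(\mu)=\int_0^1q_\mu(y)\phi(y)\,dy .$$
This covers the mean, expected shortfall, and the exponential spectrum used by Mueller et al. We write $\mathcal R_P(L)$ for the risk of $L$ under $P$. The optimal *in-simulator risk* is
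$$B(P)=\inf_U\mathcal R_P(L),$$
where $U$ ranges over bounded predictable controls that may use the whole observed past.

### 2.3 Pooled backtests

A *scheme* assigns a predictable control to every start date $s\ge0$, jointly measurably and with a common bound on the actions. It may learn or retrain as $s$ grows. If $L_s$ is the loss of the problem started at $s$, the backtest reports $\mathcal R(\mu_N)$, where
$$\mu_N=\frac1N\int_0^N\delta_{L_s}\,ds .$$

A *rolling policy* $f$ uses the same rule at every start date. It has a finite warm-up and finitely many decision times, and its actions are bounded continuous functions of its observations. Its losses are $L_s=L^f\circ\vartheta_s$, where $L^f$ is a continuous function of a finite window of the path.

## 3 Stationary simulators are minimax for pooled backtests

Define the *stationary value*
$$V=\sup_{Q\in\mathcal S}B(Q).$$

**Theorem 1.** In both (D) and (C), the supremum is attained by some $P^\star\in\mathcal S$. Moreover:

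1. For every rolling policy $f$ and every market, almost surely,
$$\limsup_{N\to\infty}\mathcal R(\mu_N)\le\max_{Q\in\mathcal S}\mathcal R_Q(L^f).$$
2. The infimum of the right side over rolling policies is $V$.
3. There is a market in which every scheme has $\limsup_N\mathcal R(\mu_N)\ge V$ almost surely.

Part 1 says that stress tests over all stationary simulators certify a policy in all markets. Parts 2 and 3 say that the best such certificate cannot be improved.

A policy with certificate $V+\delta$ is $\delta$-optimal in $P^\star$. We do not claim the converse. The training objective justified by the theorem is the worst case over stationary simulators.

## 4 The stationary price

From here on we work in setting (C). Let $W$ be a standard Brownian motion and set $\Pi(v)=\mathbb E\,\psi(\sqrt v\,W_1)$. We compare three prices:
$$\Pi_{\rm fix}=\max_{v\in[a,b]}\Pi(v),\qquad
\Pi_{\rm stat}=\max_{P\in\mathcal S}\mathbb E_P\psi(S_1),\qquad
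\Pi_{\rm uv}=\max_{P\in\mathcal M}\mathbb E_P\psi(S_1).$$
The last is the uncertain-volatility price of Avellaneda, Levy and Parás (1995) and Lyons (1995). The middle one equals $V$ when $\mathcal R$ is the mean.

### 4.1 Superhedging a rolling book

Suppose that a desk sells the option at unit rate during $[0,N]$. Let $\mathrm{Cap}_N$ be the least capital from which it can cover
$$\int_0^N\psi(S_{s+1}-S_s)\,ds$$
almost surely in every market. As usual, trading gains must be supermartingales in every market.

**Theorem 2.** For all $N\ge1$,
$$N\,\Pi_{\rm stat}\le\mathrm{Cap}_N\le N\,\Pi_{\rm stat}+2\sqrt b\,\mathrm{Lip}(\psi).$$

The stationary price, plus a reserve independent of $N$, therefore gives full protection. No lower price does.

### 4.2 When does stationarity matter?

Call a market *exogenous* if it can be written as $dS=\sqrt v\,dW$ with $v$ independent of $W$. Call it *static* if, in addition, $v$ is constant in time. Both the static and the refresh randomization of volatility in Mueller et al. are exogenous.

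**Theorem 3.** The supremum of $B$ is $\Pi_{\rm fix}$ over static markets and $\Pi_{\rm uv}$ over all markets. Furthermore,
$$\Pi_{\rm fix}\le\Pi_{\rm stat}\le V\le\Pi_{\rm uv}-\phi(0)\,(\Pi_{\rm uv}-\Pi_{\rm stat}).$$
If $\psi$ is convex or concave, all these values coincide. Otherwise,
$$\Pi_{\rm fix}<\Pi_{\rm stat}<\Pi_{\rm uv}.$$

Thus a static simulator can be least favourable only for convex or concave payoffs. For any other payoff, a desk that charges the uncertain-volatility price can lock in a surplus that grows linearly in $N$. If $\phi(0)>0$, as for the exponential spectrum, such payoffs also have $V<\Pi_{\rm uv}$.

The same split appears in the full-sample backtest of Mueller et al. Static randomization is competitive on the call, put, straddle and strangle, which are their four convex payoffs. It loses to the refresh model on the other six. Their setting differs from ours, so the agreement is only suggestive.

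### 4.3 The premium for a narrow band

For a reference variance $\bar v$, put
$$C(u,x)=\mathbb E\,\psi\bigl(x+\sqrt{\bar v}\,W_{1-u}\bigr),\qquad\Gamma=\partial_x^2C .$$

**Theorem 4.** Fix $\bar v>0$, let $[a,b]=[\bar v-\varepsilon,\bar v+\varepsilon]$, and set $G_u=\Gamma(u,\sqrt{\bar v}\,W_u)$. As $\varepsilon\to0$, with errors $O(\varepsilon^2\log(1/\varepsilon))$,
$$
\begin{aligned}
\Pi_{\rm fix}-\Pi(\bar v)&\approx\frac\varepsilon2\,\Bigl|\mathbb E\int_0^1G_u\,du\Bigr|,\\
\Pi_{\rm stat}-\Pi(\bar v)&\approx\frac\varepsilon2\,\mathbb E\Bigl|\int_0^1G_u\,du\Bigr|,\\
\Pi_{\rm uv}-\Pi(\bar v)&\approx\frac\varepsilon2\,\mathbb E\int_0^1|G_u|\,du .
\end{aligned}
$$

The first and third coefficients are classical. The three notions of ambiguity differ only in the position of the absolute value.

The proof also describes a nearly least favourable market for the mean criterion. Its volatility is high when the gamma of the whole book,
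$$\bar\Gamma_t=\int_0^1\Gamma(u,S_t-S_{t-u})\,du,$$
is positive, and low when it is negative. This rule uses past returns but no clock.

## 5 How much stationarity restricts the market

In a general market, the law of $S_1$ can be singular (Fabes and Kenig, 1981). In an exogenous market, it has a density bounded by $(2\pi a)^{-1/2}$. Our main technical result places stationary simulators between these extremes.

**Theorem 5.** Let $K=\sqrt{b/a}$ and
$$q_0(K)=2+\frac{2\sqrt K}{(\sqrt K-1)^2}.$$

1. In every stationary simulator, $S_1$ has a density $\rho$ with $\|\rho\|_2^2\le a^{-1}\sqrt{b/2}$.
2. For every $q>q_0(K)$, there is a stationary simulator with $\rho\notin L^q$.

Since $q_0(K)\to2$ as $K\to\infty$, the exponent $2$ is the best one valid for all bands.

To concentrate the return, a stationary simulator must steer $S_t$ towards a translate of its own past path $S_{t-1}$ at all times. Averaging over time gives part 1. However, the target path is known one unit of time in advance. Part 2 exploits this foresight on many scales at once.

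**Theorem 6.** Fix any band, any spectrum $\phi$, and $\delta>0$.

1. There is a Lipschitz payoff $0\le\psi\le1$ with $\Pi_{\rm uv}\ge1-\delta$ and $V\le\delta$.
2. There is a butterfly $\psi(x)=(r-|x-x_0|)^+$ with $V>0$ such that $B(P)\le\delta V$ for every exogenous market $P$.

> Restricting to stationary simulators loses nothing in the long-run pooled guarantee. Requiring the parameter process to be independent of the noise can lose an arbitrarily large factor.

## 6 Related work

**Robust hedging.** Superhedging duality under volatility uncertainty goes back to Denis and Martini (2006); see Nutz (2015) for a general form. Avellaneda and Parás (1996) exploit the fact that a portfolio can cost less to superhedge than its parts. Theorems 2 and 3 identify the limit of this saving for a rolling book and decide when it is positive. Eckstein and Kupper (2021) tighten martingale transport bounds by assuming time-homogeneous transitions. We make no such assumption on the market.

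For expansions under small uncertainty, see Lyons (1995), Fouque and Ren (2014), and Herrmann, Muhle-Karbe and Seifried (2017). We use the hedging-error identity of El Karoui, Jeanblanc-Picqué and Shreve (1998). Schneider et al. (2026) bound next-period hedging risk in nonstationary markets under assumptions on distributional drift.

**Time averages and invariant laws.** Maximizing time averages over invariant measures is the basic principle of ergodic optimization (Jenkinson, 2019), and Lemma 7 is a version of it. Related laws of large numbers under sublinear expectations appear in Gu and Zhang (2024) and Song (2024). Hu, Li, Wang and Zheng (2014) show that time-averaged and terminal worst cases can differ for $G$-diffusions. Least favourable stationary processes go back to Grenander (1957). Theorems 1 and 2 combine these ideas with standard duality. The stationary price and its properties in Theorems 3–6 are, to our knowledge, new.

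**Controlled martingales.** Concentration at a fixed time is studied by Fabes and Kenig (1981) and Gurel-Gurevich, Peres and Zeitouni (2014). The space-time estimate behind Theorem 5(1) is the one-dimensional case of Krylov's estimate (Krylov, 1980), and we include a short proof. The construction for Theorem 5(2) borrows from Riesz products and from the multiscale laminates of elliptic regularity theory (Faraco, 2003). The added difficulty is that the concentration must survive averaging in time along the martingale's own past.

## 7 Conclusion

For pooled performance in the two settings above, stationary simulators are the exact dual of arbitrary regime change. In hedging, they lead to a price distinct from both classical ones, and they must in general include feedback from returns to volatility.

Our hedging results concern one asset without frictions. Current volatility is observable in that setting, so the ambiguity is about its future. Extensions to frictions and traded options remain open, as does the exact integrability exponent for a fixed band.

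## Appendix A Proofs

We use the following standard properties of $\mathcal R$. It dominates the mean, is monotone and convex in the random variable, and is $\phi(1)$-Lipschitz for the Wasserstein distance $\mathcal W_1$. For a nonnegative loss, it is at most $\phi(1)$ times the mean. It is concave in the law, because
$$\mathcal R(\mu)=\int_{\mathbb R}\bigl(\Psi(\mu(x,\infty))-\mathbf 1_{x<0}\bigr)dx
\quad\text{with the concave function}\quad\Psi(y)=\int_{1-y}^1\phi .$$

### A.1 Markets and time averages

The set $\mathcal M$ is defined by linear conditions. In (D), these say that $g(Y_t)-\int g\,dp(\cdot\mid X_t)$ is orthogonal to bounded continuous functions of $(X_{\le t},Y_{<t})$, for bounded continuous $g$. In (C), they say that for each $r$ and $t\ge r$:

- $S_t-S_r$ is a martingale;
- $(S_t-S_r)^2-at$ is a submartingale;
- $(S_t-S_r)^2-bt$ is a supermartingale.

Tightness follows from compactness of $\mathcal X$ in (D) and from $\mathbb E|S_t-S_r|^4\le3b^2|t-r|^2$ in (C). The conditions pass to weak limits. Hence $\mathcal M$ and $\mathcal S$ are weakly compact and closed under mixtures.

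The same conditions show that shifts of markets, and concatenations of independent pieces of markets, are markets. They also show that the conditional law of the future given $\mathcal F_s$ is almost surely the law of the future of a market.

For a market $P$, let $P^{[N]}$ be obtained by concatenating independent copies of its piece on $[0,N]$ and applying a uniform random shift over one period. Then $P^{[N]}\in\mathcal S$.

**Lemma 7.** Let $g$ be a measurable function of the window $[0,w]$ with $\sup_{\mathcal M}\mathbb Eg^2<\infty$. Put $g^\star=\sup_{\mathcal S}\mathbb Eg$ and $c_g=\sup_{\mathcal M}\mathbb E|g|$. For $N\ge w$,
$$Ng^\star\le\sup_{P\in\mathcal M}\mathbb E_P\int_0^Ng\circ\vartheta_s\,ds\le Ng^\star+2wc_g. \tag{1}$$
In every market, $\limsup_N N^{-1}\int_0^Ng\circ\vartheta_s\,ds\le g^\star$ almost surely.

*Proof.* The lower bound follows by taking $P\in\mathcal S$. Windows that start in $[0,N-w]$ lie inside one piece of the concatenation, so
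$$Ng^\star\ge N\,\mathbb E_{P^{[N]}}g\ge\mathbb E_P\int_0^{N-w}g\circ\vartheta_s\,ds-wc_g .$$
This gives the upper bound.

Fix $N\ge w$ and let $Z_k=\int_{kN}^{(k+1)N}g\circ\vartheta_s\,ds$. These variables are bounded in $L^2$, and $Z_k$ is $\mathcal F_{(k+2)N}$-measurable. By (1),
$$\mathbb E[Z_k\mid\mathcal F_{kN}]\le Ng^\star+2wc_g.$$
Apply the martingale strong law to even and odd $k$ separately. The last incomplete block is negligible by Borel–Cantelli. The upper limit of the averages is therefore at most $g^\star+2wc_g/N$. Let $N\to\infty$. ∎

By shifting, the almost sure statement holds for a function of any finite window.

### A.2 Proofs of Theorems 1 and 2

**Theorem 1, part 1.** The laws of $L^f$ under $Q\in\mathcal S$ form a convex, weakly compact set $\mathcal L$. Apply Lemma 7 to $(L^f)^2$, and to $g(L^f)$ for $g$ in a countable dense subset of $C_0(\mathbb R)$.

Almost surely, the second moments of $\mu_N$ stay bounded as $N\to\infty$. So every sequence $\mu_{N_k}$ with $N_k\to\infty$ has a $\mathcal W_1$-convergent subsequence. Each limit $\mu$ satisfies
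$$\int g\,d\mu\le\max_{\nu\in\mathcal L}\int g\,d\nu\qquad\text{for all }g\in C_0(\mathbb R).$$
By Hahn–Banach separation, $\mu\in\mathcal L$. Continuity of $\mathcal R$ gives the claim.

**Part 2 and attainment.** Rolling policies form a convex set, since grids can be refined and warm-ups extended. The function $\mathcal R_Q(L^f)$ is convex in $f$ and concave in $Q$. It is continuous in $Q$, because $L^f$ is continuous with bounded fourth moments. As $\mathcal S$ is compact, the minimax theorem of Fan (1953) gives
$$\inf_f\max_{Q\in\mathcal S}\mathcal R_Q(L^f)=\max_{Q\in\mathcal S}\inf_f\mathcal R_Q(L^f).$$

For fixed $Q$, any bounded predictable control is a limit of uniformly bounded rolling policies. The convergence is in probability in (D), and in $L^2(dt\otimes Q)$ in (C). In both cases the losses converge in $L^1$. Hence the inner infimum on the right is $B(Q)$.

**Part 3.** After an independent past, concatenate independent pieces of $P^\star$ of lengths $1,2,3,\dots$. Fix a scheme and let $N_m=m(m+1)/2$.

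Call a start date *good* if its horizon lies within one piece. Let $\mu'_m$ be the empirical law of $L_s$ over good dates before $N_m$. The other dates have measure at most $mT$, so $\mathbb E\,\mathcal W_1(\mu_{N_m},\mu_m')\to0$.

For good $s$, let $\nu_s$ be the conditional law of $L_s$ given the history at the start of its piece. Once that history is fixed, the scheme uses a bounded predictable control in $P^\star$. Stationarity of $P^\star$ gives $\mathcal R(\nu_s)\ge V$. By concavity, the average $\bar\nu_m$ of these laws has $\mathcal R(\bar\nu_m)\ge V$.

For each $x$, the difference $\mu'_m(x,\infty)-\bar\nu_m(x,\infty)$ is a sum of $m$ martingale differences, divided by a quantity of order $m^2$. By the fourth-moment bound, the $n$-th difference has variance $O(n^2(1+|x|)^{-4})$. Hence
$$\mathbb E\bigl|\mu'_m(x,\infty)-\bar\nu_m(x,\infty)\bigr|=O\bigl(m^{-1/2}(1+|x|)^{-2}\bigr).$$
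Integrating in $x$ gives $\mathbb E\,\mathcal W_1(\mu'_m,\bar\nu_m)\to0$. Along a subsequence, $\mathcal W_1(\mu_{N_m},\bar\nu_m)\to0$ almost surely, which proves the claim. ∎

**Theorem 2.** The superhedging price of a Lipschitz path functional on a finite horizon is the supremum of its expectation over $\mathcal M$ (Denis and Martini, 2006; Nutz, 2015). Apply (1) to $g=\psi(S_1)-\psi(0)$, for which $w=1$ and $c_g\le\sqrt b\,\mathrm{Lip}(\psi)$. ∎

### A.3 Proofs of Theorems 3 and 4

**Support.** Every market gives positive probability to every nonempty open set of increment paths on a unit interval. Indeed, let $g$ be smooth with $g(0)=0$. Since $g'/v$ is bounded, Girsanov's theorem gives an equivalent law under which $S-g$ is a martingale on $[0,1]$. It is a Brownian motion run for time at most $b$, so it stays in any given interval around zero with positive probability.

**The gamma of the book.** Fix $\bar v\in[a,b]$. Since $\psi$ is Lipschitz, uniformly in $x$,
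$$|\Gamma(u,x)|=O\bigl((1-u)^{-1/2}\bigr),\qquad|\partial_x\Gamma(u,x)|=O\bigl((1-u)^{-1}\bigr). \tag{2}$$
In particular, $\bar\Gamma_0$ is a bounded continuous path functional. Itô's formula gives, in every market,
$$\mathbb E\,\psi(S_{s+1}-S_s)=\Pi(\bar v)+\tfrac12\,\mathbb E\int_s^{s+1}(v_t-\bar v)\,\Gamma(t-s,S_t-S_s)\,dt. \tag{3}$$
Integrating in $s$ and exchanging the integrals yields
$$\mathbb E\int_0^N\psi(S_{s+1}-S_s)\,ds=N\Pi(\bar v)+\tfrac12\,\mathbb E\int_0^N(v_t-\bar v)\bar\Gamma_t\,dt+O(1). \tag{4}$$

Let $\chi:\mathbb R\to[a,b]$ be continuous. There is a market with a Brownian past and $v_t=\chi(\bar\Gamma_t)$ for $t\ge0$. This is weak existence for equations with bounded continuous path-dependent coefficients (Stroock and Varadhan, 1979, Section 6.1). Combining (1) and (4) in that market gives
$$\Pi_{\rm stat}\ge\Pi(\bar v)+\tfrac12\min_{P\in\mathcal M}\mathbb E_P\bigl[(\chi(\bar\Gamma_0)-\bar v)\bar\Gamma_0\bigr]. \tag{5}$$

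**Theorem 3, weak inequalities.** Put $H(y)=(by^+-ay^-)/2$. The function
$$\hat C(u,x)=\max_{P\in\mathcal M}\mathbb E_P\,\psi(x+S_{1-u})$$
is continuous, Lipschitz in $x$, and $C^{1,2}$ for $u<1$. It solves $\partial_u\hat C+H(\hat\Gamma)=0$, where $\hat\Gamma=\partial_x^2\hat C$ (see Peng, 2019, including Appendix C). Hedging with $\partial_x\hat C$ from date $s$ gives the loss $\Pi_{\rm uv}-\Delta_s$, where
$$\Delta_s=\int_s^{s+1}\Bigl(H(\hat\Gamma)-\tfrac12v_t\hat\Gamma\Bigr)(t-s,S_t-S_s)\,dt. \tag{6}$$
The integrand is nonnegative, and $\mathbb E\Delta_0=\Pi_{\rm uv}-\mathbb E\psi(S_1)$. Since $\phi\ge\phi(0)$,
$$\mathbb E_P\psi(S_1)\le B(P)\le\Pi_{\rm uv}-\phi(0)\bigl(\Pi_{\rm uv}-\mathbb E_P\psi(S_1)\bigr).$$
This proves the chain of inequalities and $\sup_{\mathcal M}B=\Pi_{\rm uv}$.

In a static market, the past reveals $v$, and delta hedging gives the loss $\Pi(v)\le\Pi_{\rm fix}$. A deterministic maximizing $v$ attains this value.

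If $\psi$ is convex, (3) with $\bar v=b$ gives $\Pi_{\rm uv}\le\Pi(b)$, so all values coincide. If $\psi$ is concave, take $\bar v=a$. Now suppose that $\psi$ is neither.

**The inequality $\Pi_{\rm stat}<\Pi_{\rm uv}$.** The function $\hat\Gamma$ takes both signs on $(0,1)\times\mathbb R$. Otherwise $\psi$ would be a limit of convex functions, or of concave ones. By continuity, $\hat\Gamma>0$ on one open rectangle and $\hat\Gamma<0$ on another, and their time intervals can be taken disjoint.

Suppose that some $P\in\mathcal S$ attains $\Pi_{\rm uv}$. Then $\mathbb E\Delta_s=0$ for all $s$. By (6) and Fubini, there is a $t$ such that almost surely, for almost every $u\in(0,1)$,
$$\hat\Gamma(u,S_t-S_{t-u})>0\ \Rightarrow\ v_t=b,\qquad\hat\Gamma(u,S_t-S_{t-u})<0\ \Rightarrow\ v_t=a .$$
By the support property, the curve $u\mapsto(u,S_t-S_{t-u})$ visits both rectangles with positive probability. This forces $a=b$, a contradiction. Since the maximum over $\mathcal S$ is attained, the inequality is strict.

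**The inequality $\Pi_{\rm fix}<\Pi_{\rm stat}$.** Let $\bar v$ maximize $\Pi$, and suppose first that $\bar v<b$. Since $\partial_xC$ is bounded, $\sup_x\Gamma(u,x)\ge0$ for all $u$. Since $\psi$ is not concave, this supremum is positive for all $u$ near $1$.

Hence $\int_0^1\Gamma(u,g(u))\,du>0$ for some measurable $g$. By (2) and dominated convergence, we may take $g$ continuous with $g(0)=0$. The open set $\{\bar\Gamma_0>0\}$ is therefore nonempty.

Use (5) with $\chi(y)=\bar v+(b-\bar v)\min(1,y^+)$. The expectation there is positive in every market by the support property. Its minimum is attained, so it is positive too.

If $\bar v=b$, use that $\psi$ is not convex, and argue in the same way with $\chi(y)=b-(b-a)\min(1,y^-)$. ∎

**Theorem 4.** In any market, $\int\sqrt{\bar v/v}\,dS$ is a Brownian motion with variance rate $\bar v$. Its increments over at most unit time differ from those of $S$ by $O(\varepsilon)$ in $L^2$. By (2), replacing $S$ by this Brownian motion changes $\mathbb E|\bar\Gamma_0|$ and $\mathbb E\int_0^1|\Gamma(u,S_u)|\,du$ by at most a constant times
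$$\int_0^1\min\Bigl(\frac1{\sqrt{1-u}},\frac\varepsilon{1-u}\Bigr)du=O\bigl(\varepsilon\log(1/\varepsilon)\bigr).$$
By time reversal of Brownian motion, uniformly over markets,
$$\mathbb E|\bar\Gamma_0|=\mathbb E\Bigl|\int_0^1G_u\,du\Bigr|+O\bigl(\varepsilon\log(1/\varepsilon)\bigr).$$

The upper bound for $\Pi_{\rm stat}$ now follows from (4). For the lower bound, use (5) with
$$\chi(y)=\bar v+\max(-\varepsilon,\min(\varepsilon,y)),$$
which satisfies $(\chi(y)-\bar v)y\ge\varepsilon|y|-\varepsilon^2$.

The expansion of $\Pi_{\rm uv}$ follows in the same way from (3) and the feedback $v_t=\chi(\Gamma(t,S_t))$. That of $\Pi_{\rm fix}$ is Taylor's formula, since $2\Pi'(\bar v)=\Gamma(0,0)=\mathbb EG_u$. ∎

### A.4 Proof of Theorem 5(1)

Let $g$ be a centred Gaussian density, and choose $k$ with $k''=g*g$ and $|k'|\le1/2$. Condition on $\mathcal F_0$, and let $\nu_t$ be the conditional law of $S_t$ for $t\in[0,1]$. For two conditionally independent copies $S,S'$, Itô's formula gives
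$$a\int_0^1\|\nu_t*g\|_2^2\,dt\le\mathbb E\bigl[k(S_1-S_1')-k(0)\mid\mathcal F_0\bigr]\le\tfrac12\sqrt{2b}.$$

For $t\in[0,1]$, the variable $S_{t-1}$ is $\mathcal F_0$-measurable. So the conditional law of $S_t-S_{t-1}$ is a translate of $\nu_t$. By stationarity, the law $\rho$ of $S_1$ is the average of these translates over $t$ and over the past.

Jensen's inequality gives $\|\rho*g\|_2^2\le a^{-1}\sqrt{b/2}$. Let the variance of $g$ tend to zero and use weak compactness in $L^2$. ∎

### A.5 Proof of Theorem 5(2)

After rescaling $S$, the band is $[1/K,K]$. Fix $q>q_0(K)$ and let $q'=q/(q-1)$. We first bias one Fourier mode on one time scale. We then nest many scales, and finally make the result stationary.

#### One scale

Split a *cell* $[0,\Lambda]$ into $m$ equal *steps*. Let $\Theta$ be uniform on the circle, and let $F,W$ be standard Brownian motions, all independent. The angle $\Theta$ and the entire path $F$ are known at time zero. Given $v\in[1/K,K]$ and a small $\kappa\ge0$, set
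$$dM_u=\sqrt{v(1+\kappa\xi_u)}\,dW_u,\qquad M_0=0,\qquad Z_u=\Theta+M_u-F_u .$$

The process $\xi$ is given by a *rule*, which means the following.

- On each step, $\xi$ is constant.
- Its value is a bounded continuous function of $v$, of $\Theta$, of $F$ at all grid points, and of $M$ at the grid points reached so far.
- The identity $\int_0^\Lambda\xi_u\,du=0$ holds on every path.

With $\tau$ independent and uniform on $[0,\Lambda]$, define
$$\mathcal Tg(v)=\mathbb E\bigl[(1+\kappa\cos Z_\tau)\,g\bigl(v(1+\kappa\xi_\tau)\bigr)\bigr].$$
Norms of $1+\kappa\cos$ refer to the uniform probability on the circle.

**Lemma 8.** There are $\Lambda$, $m$, a rule, $\kappa\in(0,1)$, $c_0>0$ and $\beta>\|1+\kappa\cos\|_{q'}$ such that $v(1+\kappa\xi)$ always lies in $[1/K,K]$ and
$$(\mathcal T^n\mathbf 1)(1)\ge c_0\beta^n\qquad\text{for all }n.$$

*Proof.* The condition $q>q_0(K)$ is equivalent to $q'-1<1-2\sqrt K/(1+K)$. Choose $K'\in(1,K)$ and $\lambda$ such that
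$$q'-1<\lambda<1-2c,\qquad c=\frac{\sqrt{K'}}{1+K'} .$$
Let $J=[1/K',K']$ and
$$h(v)=\sqrt v-c(1+v).$$
Then $h$ is positive exactly on the interior of $J$. Also $v^2h''(v)=-\sqrt v/4$ and $h(v)\le(1-2c)\sqrt v$.

*Step 1: expansion in $\kappa$.* Define
$$I^\Lambda_u=\frac v2\int_0^{\Lambda-u}e^{-vr/2-i(F_{u+r}-F_u)}\,dr,\qquad A^\Lambda_u=\operatorname{Re}\bigl(e^{iZ_u}I^\Lambda_u\bigr),$$
$$\zeta^\Lambda_u=vh'(v)\cos Z_u-h(v)A^\Lambda_u .$$
Apply Itô's formula to $r\mapsto e^{iM_r-v(u-r)/2}$ and multiply by $e^{i(\Theta-F_u)}$, which is known at time zero. The initial term has mean zero because $\Theta$ is uniform. Hence
$$\mathbb Ee^{iZ_u}=-\frac{\kappa v}2\int_0^ue^{-v(u-r)/2}\,\mathbb E\bigl[\xi_re^{iZ_r-i(F_u-F_r)}\bigr]dr .$$
Averaging over $u$ gives
$$\mathbb E\cos Z_\tau=-\kappa\,\mathbb E[\xi_\tau A_\tau^\Lambda].$$
Moreover $\mathbb E\xi_\tau=0$. For a fixed rule, Taylor expansion of $h$ therefore gives, uniformly on $J$,
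$$\mathcal Th(v)=h(v)+\kappa^2\,\mathcal E(v)+o(\kappa^2),\qquad
\mathcal E(v)=\mathbb E\Bigl[\xi_\tau\zeta^\Lambda_\tau-\frac{\sqrt v}8\,\xi_\tau^2\Bigr]. \tag{7}$$
Here $\mathcal E$ is evaluated at $\kappa=0$. This is allowed because the expectation is jointly continuous in $(\kappa,v)$, by dominated convergence.

*Step 2: the ideal choice of $\xi$.* Take $\kappa=0$. Let $I,A,\zeta$ be the quantities above with upper integration limit $\infty$. The angle $Z_u$ is uniform and independent of $I_u$. Direct integration gives
$$\mathbb EI_u=\frac v{1+v},\qquad
\mathbb E|I_u|^2=\frac{v^2}2\int_0^\infty\!\!\int_0^\infty e^{-vr-(1+v)z/2}\,dz\,dr=\frac v{1+v}.$$
It follows that $A_u$ and $\cos Z_u-A_u$ are orthogonal. Their second moments are $v/(2+2v)$ and $1/(2+2v)$ respectively. Therefore
$$\mathbb E\zeta_u^2=\frac{(vh')^2+v(h-vh')^2}{2(1+v)}
=\frac v8\Bigl(1+4c^2-\frac{8c\sqrt v}{1+v}\Bigr)\ge\frac v8(1-2c)^2 .$$
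The choice $\xi=4\zeta/\sqrt v$ gives
$$\mathbb E\Bigl[\xi_u\zeta_u-\frac{\sqrt v}8\xi_u^2\Bigr]=\frac{2\,\mathbb E\zeta_u^2}{\sqrt v}\ge\frac{\sqrt v}4(1-2c)^2\ge\frac\lambda4h(v)+3\delta_0 \tag{8}$$
on $J$, for some $\delta_0>0$.

*Step 3: approximation by a rule.* Let $\Lambda$ be a large perfect square. Put $\xi=4\zeta^\Lambda/\sqrt v$ on $[0,\Lambda-\sqrt\Lambda)$. On the rest of the cell, use the constant
$$-\Lambda^{-1/2}\int_0^{\Lambda-\sqrt\Lambda}\xi_u\,du .$$

For $r<u$ in the first part, conditioning on $(\Theta,F,W_{\le r})$ gives $|\mathbb E\xi_r\xi_u|=O(e^{-v(u-r)/2})$. So the second moment of the constant is bounded uniformly in $\Lambda$. Also $|\zeta_u-\zeta_u^\Lambda|=O(e^{-v(\Lambda-u)/2})$. Thus $\mathcal E(v)$ differs from the left side of (8) by $O(\Lambda^{-1/2})$, uniformly on $J$. Fix $\Lambda$ so that the difference is below $\delta_0$.

Now let $m$ be a large multiple of $\Lambda$. On each step of the first part, use the value at the left endpoint, with a Riemann sum in place of $I^\Lambda$. Define the final constant from these values, so that the total integral is exactly zero. As $m\to\infty$, these processes converge in $L^2$, uniformly in $v\in J$. We obtain a rule with
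$$\mathcal E\ge\lambda h/4+\delta_0\qquad\text{on }J.$$

Finally, multiply the rule by a continuous function of $v$ that equals one on $J$ and vanishes near $1/K$ and $K$. For small $\kappa$, the rate $v(1+\kappa\xi)$ then stays in the band.

*Step 4: iteration.* By (7), for small $\kappa$ we have $\mathcal Th\ge\beta h$ on $J$, with $\beta=1+\lambda\kappa^2/4$. Since $\mathcal T$ is a positive operator, $\mathcal Th^+\ge\beta h^+$ on the whole band. Hence
$$(\mathcal T^n\mathbf 1)(1)\ge\beta^n\,h(1)/\max h .$$
Finally, $\|1+\kappa\cos\|_{q'}=1+(q'-1)\kappa^2/4+O(\kappa^3)$, which is below $\beta$ for small $\kappa$. ∎

#### Nesting the scales

Fix the objects of Lemma 8, an integer $n$, and a large integer $R$. The interval $[0,1)$ is the only cell of level $1$. Each cell of level $j$ has $m$ steps, and each step consists of $R$ cells of level $j+1$. Cells of level $j$ have length $\ell_j=(mR)^{1-j}$. Put $k_j=\sqrt{\Lambda/\ell_j}$.

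Let $F$ be a standard Brownian motion on $[0,1]$, and let $\eta_1,\dots,\eta_n$ be independent uniform phases. All are known at time zero. We construct a martingale $M$ with $M_0=0$ and write
$$D_t=F_1+M_t-F_t .$$

Set $v^{(0)}\equiv1$. On a cell of level $j$ starting at $t_0$, the rate $v^{(j-1)}$ is constant, and we set
$$v^{(j)}=v^{(j-1)}(1+\kappa\xi).$$
Here the rule is evaluated at $v=v^{(j-1)}$, at $\Theta=k_jD_{t_0}+\eta_j$, and at the rescaled paths
$$u\mapsto k_j\bigl(M_{t_0+u/k_j^2}-M_{t_0}\bigr),\qquad u\mapsto k_j\bigl(F_{t_0+u/k_j^2}-F_{t_0}\bigr).$$
Let $dM=\sqrt{v^{(n)}}\,dW$, with $W$ independent of $(F,\eta)$. This defines $M$ recursively over the steps of level $n$, with variance rate in the band. Put
$$g_\eta(x)=\prod_{j=1}^n\bigl(1+\kappa\cos(k_jx+\eta_j)\bigr).$$

**Lemma 9.** As $R\to\infty$,
$$\int_0^1\mathbb E\,g_\eta(D_t)\,dt\to(\mathcal T^n\mathbf 1)(1).$$

*Proof.* Let $t$ be uniform and independent of everything else. Let $t_j$ be the left endpoint of its cell of level $j$. The variables $\tau_j=k_j^2(t_{j+1}-t_j)$ are independent, and uniform on a grid in $[0,\Lambda)$ whose mesh tends to zero. We identify the joint law of the other inputs at each level.

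*Increments of $M$.* The rule has integral zero, so $v^{(n)}$ averages to $v^{(j)}$ over each cell of level $j+1$. The steps of level $j$ cut $[t_j,t_{j+1}]$ into at most $m$ intervals, each a union of such cells. The quadratic variation of $M$ over each interval is therefore known at its start. By the exponential martingale, the increment over it is conditionally Gaussian.

Normalize these increments, and pad them with independent standard normals to obtain vectors $N_j\in\mathbb R^m$. Conditioning in chronological order shows that $N_1,\dots,N_n$ are independent standard Gaussian vectors, independent of $(t,F,\eta)$.

*Angles.* We have $\Theta_j=\eta_j+k_jD_{t_j}$, where $D_{t_j}$ is a function of $t$, $F$, and $(N_i,\eta_i)_{i<j}$. Hence the $\Theta_j$ are independent uniform angles, independent of $(t,F,N_1,\dots,N_n)$.

*Increments of $F$.* Let $F^j$ be the rescaled path of $F$ on the level-$j$ cell containing $t$. Given $t$, these paths are jointly Gaussian standard Brownian motions. For $i<j$, their cross-covariances are at most $k_ik_j\ell_j\le\Lambda R^{-1/2}$.

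For each level, form the tuple consisting of $\tau_j$, $\Theta_j$, $N_j$, and the values of $F^j$ at the grid points and at $\tau_j$. By the above, these tuples converge jointly in law to independent copies of the inputs of a single cell.

The rate $v^{(j-1)}_t$ and the $j$-th tuple determine the pair
$$\bigl(v^{(j)}_t,\ k_jD_{t_{j+1}}+\eta_j\bigr).$$
They do so through the same map that gives $(v(1+\kappa\xi_\tau),Z_\tau)$ in a single cell. This map is continuous unless $\tau$ is the endpoint of a step, which has probability zero in the limit. Finally, $k_j(D_t-D_{t_{j+1}})$ is $O(R^{-1/2})$ in $L^2$. The continuous mapping theorem gives the claim. ∎

#### A stationary simulator

For fixed $\eta$, define
$$S_t=F_t,\qquad S_{1+t}=F_1+M_t,\qquad t\in[0,1].$$
This is a piece of a market on $[0,2]$, because by time $1$ the whole path $F$ belongs to the past. It satisfies $S_{1+t}-S_t=D_t$. Let $\rho_\eta$ be the return density of the associated stationary simulator $P^{[2]}$. For every $g\ge0$,
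$$\int_0^1\mathbb E[g(D_t)\mid\eta]\,dt\le2\int g\,\rho_\eta .$$

Suppose that $\|\rho\|_q\le c_q<\infty$ for all stationary simulators. We have $g_\eta\le2^n$ and $\mathbb P(|D_t|>n)\le2e^{-n^2/(2K)}$. Averaging over the phases gives
$$\mathbb E\int_{-n}^ng_\eta(x)^{q'}dx=2n\,\|1+\kappa\cos\|_{q'}^{nq'} .$$
Hölder's and Jensen's inequalities then yield
$$\int_0^1\mathbb E\,g_\eta(D_t)\,dt\le2c_q(2n)^{1/q'}\|1+\kappa\cos\|_{q'}^n+2^{n+1}e^{-n^2/(2K)} .$$
Let $R\to\infty$. By Lemmas 8 and 9, the limit of the left side is at least $c_0\beta^n$. This is impossible for large $n$.

Hence there are $P_i\in\mathcal S$ with return densities satisfying $\|\rho_i\|_q\ge4^i$. The mixture $\sum_{i\ge1}2^{-i}P_i$ lies in $\mathcal S$. Its density dominates every $2^{-i}\rho_i$, so it is not in $L^q$. ∎

### A.6 Proof of Theorem 6

**Part 1.** For $\psi\ge0$, the zero hedge and Theorem 5(1) give
$$V\le\phi(1)\,\Pi_{\rm stat}\le\phi(1)\,a^{-1/2}(b/2)^{1/4}\,\|\psi\|_2 .$$
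It remains to find $\psi$ with small $L^2$ norm and $\Pi_{\rm uv}$ close to one.

Let $k_j=R^j$ and $t_j=1-k_j^{-2}$, and take independent uniform phases $\eta_1,\dots,\eta_n$. Put $\Theta_j=k_jS_{t_j}+\eta_j$. On $[t_j,t_{j+1})$, use the variance rate $v(\Theta_j)$, equal to $a$ if $\cos\Theta_j>0$ and to $b$ otherwise. Use the rate $a$ at all other times.

The angles $\Theta_j$ are independent, uniform, and independent of the driving Brownian motion. As $R\to\infty$, the angles $k_jS_1+\eta_j$ therefore converge jointly to independent copies of $\Theta+\sqrt{v(\Theta)}\,W_1$. The mean cosine of this variable is
$$3\gamma:=\frac{e^{-a/2}-e^{-b/2}}\pi>0 .$$

Let $\sigma_\eta(x)=n^{-1}\sum_{j=1}^n\cos(k_jx+\eta_j)$. For large $R$ and every fixed $x$, Chebyshev's inequality gives
$$\mathbb P\bigl(\sigma_\eta(S_1)<2\gamma\bigr)\le\frac2{n\gamma^2},\qquad
\mathbb P\bigl(\sigma_\eta(x)>\gamma\bigr)\le\frac1{n\gamma^2}.$$
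Write $[y]=\min(1,y^+)$ and define the Lipschitz payoff
$$\psi_\eta(x)=\bigl[\sigma_\eta(x)/\gamma-1\bigr]\cdot\bigl[2-|x|/\sqrt n\bigr].$$
Since $\mathbb P(|S_1|>\sqrt n)\le b/n$, we obtain
$$\mathbb E\bigl(1-\psi_\eta(S_1)+\|\psi_\eta\|_2^2\bigr)=O(n^{-1/2}).$$
For large $n$, some value of $\eta$ gives the required payoff and market.

**Part 2.** In an exogenous market, $S_1$ is conditionally Gaussian with variance at least $a$. The butterfly has integral $r^2$, so the zero hedge gives
$$B(P)\le\phi(1)\,r^2(2\pi a)^{-1/2}.$$

By Theorem 5(2), some stationary simulator has an essentially unbounded density $\rho$. Choose a Lebesgue point $x_0$ of $\rho$ with
$$\rho(x_0)>\delta^{-1}\phi(1)(2\pi a)^{-1/2}.$$
We have $V\ge\int\psi\rho$, and $r^{-2}\int\psi\rho\to\rho(x_0)$ as $r\to0$. Any sufficiently small $r$ proves the claim. ∎
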